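# Second-Order Implicit Bias and a Hierarchy of SVMs for Transformers Trained End to End

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what gradient flow converges to on transformers of any depth, with all weights trained. The weights typically diverge, so the classical theory of saddle avoidance does not apply, and directional convergence does not tell a maximizer of the margin from a saddle. We prove that gradient flow avoids saddles at infinity. For every smooth definable loss, under a mild growth condition and from almost every initialization, the negative curvature in any block of weights is asymptotically bounded by the growth rate of that block.

For a normalized transformer that fits its data, this identifies the implicit bias, to second order, with weight decay of strength $1/(t\log t)$. The decoder converges in direction to the max-margin classifier of the learned features. Every overparameterized attention head converges, on the scale $\log\log t$, to the solution of a hard-margin SVM over its tokens. Token scores are arbitrary, and local optimality of the selected tokens is a conclusion of the theorem.

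## 1 Introduction

Gradient descent on separable logistic regression converges in direction to the max-margin classifier [SHN+18]. Tarzanagh et al. [TLZO23, TLTO23] found an analogue for attention: the key-query matrix aligns with the solution of an SVM that separates selected tokens from the others. They suggested that a multilayer transformer should be viewed as a hierarchy of such SVMs. Vasudeva, Deora and Thrampoulidis [VDT24] proved global convergence, with rates, for one layer with nearly orthogonal tokens and equal non-optimal scores. They also analyzed joint training of the decoder on a Gaussian data model.

For general architectures, gradient flow is now known to converge in direction [DJK26], and even to be non-oscillating [NO26]. These results do not say which directions occur. A limit direction can be a saddle of the margin. In attention, this happens when a better token is held out of the softmax by a negative Lagrange multiplier, and the limit then fails to solve the SVM.

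At a finite point, strict saddles are avoided almost surely [LSJR16, PP17]. At infinity there is no critical point around which to linearize. The negative curvature tends to zero and can be much smaller than the positive curvature. This leaves three questions.

- **Q1:** *Does gradient flow avoid saddles at infinity, whatever the architecture?*
- **Q2:** *What is the implicit bias of a transformer when all of its weights are trained?*
- **Q3:** *Do the heads of a deep transformer solve token-selection SVMs, and on what time scale?*

**Contributions.** Our first result (Section 3) answers Q1. Measure growth against a function $\rho(t)$, such as $t$ or $\log t$. Suppose a block of weights grows like $\rho^{\alpha}$. Theorem 1 shows that, from almost every initialization, the Hessian on that block is at least $-(\alpha+o(1))\rho'/\rho$. The constant is sharp. No homogeneity, convexity or genericity of the data is needed. For smooth homogeneous networks, this upgrades the KKT theorem of Lyu and Li [LL20] to second order.

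Our second set of results (Section 4) concerns transformers. Theorem 2 answers Q2: late in training, $\theta_t$ is a strict local minimizer of the loss plus a weight-decay penalty whose center is displaced by $o(\|\theta_t\|)$. Theorem 3 answers Q3 for every head whose limiting tokens satisfy a linear independence condition. When the weights other than the decoder $u$ and the key-query matrices stay bounded, and no score gap vanishes, the conclusion is
$$u_t\sim(\log t)\,u_{\rm mm},\qquad W_t\sim 2(\log\log t)\,W_{\rm mm}\quad\text{in every layer and head.}$$

## 2 Preliminaries

We use Euclidean (Frobenius) norms for parameters and the operator norm for Hessians. For a $C^2$ loss $L:\mathbb R^D\to[0,\infty)$, gradient flow is
$$\theta_t'=-\nabla L(\theta_t).\tag{1}$$
Since $\int\|\theta_t'\|^2dt\le L(\theta_0)$, solutions exist for all $t\ge0$ and $\|\theta_t\|=O(\sqrt t)$.

*Definable* means definable in a fixed o-minimal structure on $\mathbb R$ that contains $\exp$. One such structure contains softmax, normalization layers and the usual activations, including GELU [Spe99]. We use smooth cell decomposition, definable choice and uniform finiteness [vdD98], together with the following two results.

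**Fact 1 (Non-oscillation [NO26]).** *Let $F:\mathbb R^N\to\mathbb R$ be definable and $C^1$, and let $x'=\nabla F(x)$ on an interval. For every definable $A\subseteq\mathbb R^N$, the set $\{t:x(t)\in A\}$ is a finite union of points and intervals.*

**Fact 2 (Quasi-convex decomposition [KP06]).** *There is $M=M(N)$ such that every definable $A\subseteq\mathbb R^N\times\mathbb R^k$ has a finite definable partition into sets $A^i$ with the following property. For every $y\in\mathbb R^k$, any two points $x,\tilde x$ of the fiber $A^i_y$ are joined in $A^i_y$ by a piecewise smooth arc of length at most $M\|x-\tilde x\|$.*

A *germ* of a trajectory is a function $t\mapsto g(t,\theta_t)$ with $g$ definable, considered for large $t$. By Fact 1, every germ is eventually $C^1$ and monotone, and its derivative is again a germ (Lemma 1 in the Appendix). So **every germ has a limit in $[-\infty,\infty]$**. By l'Hôpital's rule, germs $a,b$ with $|b|\to\infty$ satisfy
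$$\lim a'/b'=\lim a/b.\tag{2}$$
We use these properties throughout. Limits are as $t\to\infty$.

## 3 Training Dynamics at Infinity

### 3.1 Setup

A *gauge* is a definable function $\rho$ with $\rho(t)\to\infty$. For large $t$, put
$$s=\log\rho(t),\qquad \lambda_t=\frac{ds}{dt}=\frac{\rho'(t)}{\rho(t)}>0 .$$
The two main examples are $\rho=t$, with $\lambda_t=1/t$, and $\rho=\log t$, with $\lambda_t=1/(t\log t)$.

**Definition 1.** A trajectory is *moderate* for $\rho$ if, for some integer $C_0\geq1$ and all large $t$,
$$\|\theta_t\|\le\rho(t)^{C_0},\qquad\|\nabla^2L(\theta_t)\|\le\lambda_t\,\rho(t)^{C_0}.$$
The *growth exponent* of a subspace $B\subseteq\mathbb R^D$, with orthogonal projection $\Pi_B$, is
$$\alpha_B=\lim\frac{\log(1+\|\Pi_B\theta_t\|)}{\log\rho(t)} .$$

If $\|\nabla^2L(\theta)\|$ is bounded by a polynomial in $\|\theta\|$, every trajectory is moderate for $\rho=t$. The finer gauge $\log t$ applies to the classifiers below once they fit their data.

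### 3.2 Main Results

**Theorem 1 (No saddles at infinity).** *Let $L\ge0$ be definable and $C^2$. Fix a gauge $\rho$ and a nonzero subspace $B$. Outside a Lebesgue-null set of initializations, every moderate trajectory satisfies*
$$\min_{\Delta\in B,\ \|\Delta\|=1}\nabla^2L(\theta_t)[\Delta,\Delta]\ \ge\ -(\alpha_B+o(1))\,\lambda_t .$$

The dependence on $B$ is essential for attention. The decoder will have exponent $1$ and the key-query matrices exponent $0$. The bound for $B=\mathbb R^D$ alone would not determine the signs of the multipliers.

**Corollary 1 (Homogeneous networks).** *Let $f_1,\dots,f_n$ be definable, $C^2$ and positively homogeneous of degree $M\geq1$, and let $L=\sum_ie^{-f_i}$. Suppose the trajectory reaches $L<1$. Let $\theta_*$ be its limit direction, scaled so that $\min_if_i(\theta_*)=1$, and suppose the gradients of the active constraints of*
$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad f_i(\theta)\ge1\ \ \forall i$$
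*are linearly independent at $\theta_*$. Then, outside a null set of initializations, $\theta_*$ satisfies the second-order KKT conditions. That is, $\theta_*=\sum_{i\ \rm active}\mu_i\nabla f_i(\theta_*)$ with $\mu_i\ge0$, and $I-\sum_i\mu_i\nabla^2f_i(\theta_*)$ is positive semidefinite on the orthogonal complement of the active gradients.*

### 3.3 Remarks

**The constant is sharp.** Let $L=e^{-\|\theta\|}$ outside a ball, with $D\ge2$ and $\rho=\log t$. Trajectories that start outside the ball have $\|\theta_t\|\sim\log t$, so $\alpha_{\mathbb R^D}=1$. Their smallest Hessian eigenvalue is $-(1+o(1))\lambda_t$.

**The exceptional set can be nonempty.** The loss $L(x,y)=e^{-x}(1+e^{-y^2})$ has no critical point. On the invariant line $y=0$ we have $\partial_y^2L\sim-1/t$, while every growth exponent for $\rho=t$ is zero.

### 3.4 Proof Sketch of Theorem 1

Negative curvature pushes nearby trajectories apart. If they separate faster than the weights grow, there should be no room for a positive-measure family of them. The difficulty is that linearization holds only on a rapidly shrinking neighborhood, and outside it the flow could fold.

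We therefore study the difference $\delta$ of two trajectories that need not be close. There are three steps.

1. The length of the path of $\delta$ on any time interval is at most a constant times $\sup\|\delta\|$ (Lemma 2). This controls fast transients in directions of large positive curvature.
2. Applying Fact 2 to the graphs of $\nabla L/K$ gives a mean value theorem. Within each part of a finite partition, differences of gradients are described by the Hessian at one endpoint (Lemma 3). By Fact 1, each trajectory eventually stays in one part.
3. Together these show that $\delta$ approximately follows a fixed linear map (Lemma 4). A covering argument then shows that the initial points form a null set (Lemma 5).

## 4 Training Dynamics of Transformers

### 4.1 Setup

**Model.** The data are sequences $X_i$ of $T$ tokens in $\mathbb R^d$, with labels $y_i\in\{\pm1\}$. The weights $\theta=(u,\psi)$ consist of a linear decoder and a backbone with output $h(\psi;X)$. The loss is
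$$L(\theta)=\sum_{i=1}^ne^{-f_i},\qquad f_i=\langle u,v_i\rangle,\qquad v_i=y_i\,h(\psi;X_i).$$
Each attention head has its own key-query matrix $W$, which is a block of $\psi$. We use only two properties of the architecture.

- The output $h$, and the queries and keys of every head, are bounded definable $C^2$ functions of $\psi$.
- The first two derivatives of $h$ are bounded by a polynomial in $\|\psi\|$. This covers derivatives in $\psi$ and derivatives in the attention weights of a head, treated as free inputs.

Both hold for pre-norm transformers of any depth with a final normalization. These may have several heads, masks, residual connections, trainable embeddings and values, and GELU or SiLU MLPs. Here normalization divides by $\sqrt{\|x\|^2+\epsilon}$, and its gains are absorbed into the next linear map. Both also hold for the one-layer model $h=X^\top\mathrm{softmax}(XWx_1)$ of [VDT24]. Any part of $\psi$ may be frozen, in which case $\theta$ denotes the trained weights.

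We consider two regimes.

- **Fixed decoder:** $u\neq0$ is frozen. We take $\rho=t$.
- **Joint training:** $u$ is trained, and $L(\theta_t)<1$ at some time. We take $\rho=\log t$.

**Token scores.** Fix a head whose matrix $W$ is trained. A *row* $r$ is a sample together with a query position. It has a query $z_r$, keys $x_{r,\tau}$ and attention weights $p_{r,\tau}\propto\exp(x_{r,\tau}^\top Wz_r)$. These are bounded germs, so they converge. Also, some token $\mathrm{sel}_r$ has the largest weight in its row for all large $t$.

For each *pair* $j=(r,\tau)$ with $\tau\ne\mathrm{sel}_r$, put
$$p_j=p_{r,\tau},\qquad A_j(t)=(x_{r,\mathrm{sel}_r}-x_{r,\tau})z_r^\top,\qquad A_j=\lim A_j(t).$$

**Definition 2.** Let $\mathcal L_t(p)$ be the loss at time $t$ when the attention weights of the head are overwritten by $p$. The *score* of a token and the *score gap* of a pair are
$$\gamma_{r,\tau}=-\frac{\partial\mathcal L_t}{\partial p_{r,\tau}},\qquad\Gamma_j=\sum_{\tau'}p_{r,\tau'}\gamma_{r,\tau'}-\gamma_{r,\tau}.$$

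For one layer, $\gamma_{i,\tau}=e^{-f_i}y_i\langle u,x_{i,\tau}\rangle$. This is the usual token score, weighted by the loss of its sample.

**Assumption 1 (Overparameterized head).** *The matrices $A_j$ are linearly independent.*

This holds if the limiting queries are linearly independent and the keys of each row are affinely independent. No near-orthogonality is needed.

**Example 1.** Train the decoder and all key-query matrices of a residual network with RMS normalization. Let $h$ be the normalized final state of the first position. Suppose a linear map $\Pi$ annihilates the output of every attention and MLP sublayer, and maps the $nT$ input tokens to independent vectors. Such a map exists for almost all inputs once $d$ is at least $nT$ plus the total rank of the sublayers' output matrices.

The residual stream is bounded. So $\Pi$ maps each normalized state to a multiple of the image of its input token, with a factor bounded away from zero. Hence every head satisfies Assumption 1 on every trajectory. Also, $\|\sum_iq_iv_i\|\ge c>0$ for all probability vectors $q$. Thus $L'\le-c^2L^2$, and every trajectory reaches $L<1$.

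### 4.2 Main Results

Our first result on transformers does not use Assumption 1.

**Theorem 2 (End-to-end implicit bias).** *Consider joint training, and let $\lambda_t=1/(t\log t)$.*

*(a) The features $v_i$ converge to limits $v_i^*$, and $L(\theta_t)\asymp1/t$. Moreover $\theta_t/\log t\to(u_{\rm mm},0)$, where*
$$u_{\rm mm}=\arg\min\|u\|\quad\text{s.t.}\quad\langle u,v_i^*\rangle\ge1\ \ \forall i.\tag{u-SVM}$$

*(b) Outside a null set of initializations,*
$$\nabla L(\theta_t)+\lambda_t\theta_t=o(\lambda_t\|\theta_t\|),\qquad\nabla^2L(\theta_t)+\lambda_tI\succeq-o(\lambda_t)I.$$
*Consequently, there are $\tilde\lambda_t\sim\lambda_t$ and $c_t=o(\|\theta_t\|)$ such that, for large $t$, $\theta_t$ is a strict local minimizer of $L(\theta)+\frac{\tilde\lambda_t}2\|\theta-c_t\|^2$.*

The backbone is invisible on the scale of part (a). To describe a head on its own scale, let $\xi_j=\mathbf 1_\tau-p_r$ be the direction that moves the attention of row $r$ toward token $\tau$. Define
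$$d_j=\lim\frac{-\log p_j}{s},\qquad m_j=\lim\frac{\log(|\Gamma_j|/\lambda_t)}{s},\qquad\chi_j=\lim\frac{p_j^2\,\nabla^2\mathcal L_t[\xi_j,\xi_j]}{\lambda_t}.$$
Thus $d_j$ is the decay exponent of the attention weight, and $m_j$ measures the size of the score gap.

We discard the pairs with $m_j=-\infty$. Under joint training, these include all pairs of samples with $\langle u_{\rm mm},v_i^*\rangle>1$. A remaining pair is *masked* if $p_j\to0$ and $\chi_j\le0$, and *kept* otherwise. So a kept token either retains positive attention or has a significant second-order effect on the loss.

**Theorem 3 (Hierarchy of SVMs).** *In either regime, outside a null set of initializations, every head that satisfies Assumption 1 obeys $W_t/\log\rho(t)\to W_*$, where*
$$W_*=\arg\min\|W\|\quad\text{s.t.}\quad\begin{cases}\langle A_j,W\rangle\ge m_j,&j\text{ masked},\\ \langle A_j,W\rangle=d_j,&j\text{ kept}.\end{cases}\tag{Head-SVM}$$
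*The selection is locally optimal: every masked pair with a nonzero multiplier has $\Gamma_j>0$ for all large $t$.*

Inequalities for masked tokens and equalities for kept ones are the form proposed in [TLTO23] for one layer with a nonlinear prediction head. The margins become explicit when the rest of the backbone stays bounded.

**Corollary 2 (Equal margins).** *Suppose all trained heads satisfy Assumption 1 and the other backbone weights stay bounded, as in Example 1. Let $b=1$ for a fixed decoder and $b=2$ for joint training. Call $j$ neutral if $\Gamma_j/(L\|u_t\|)\to0$. Outside a null set of initializations, $W_*/b$ solves*
$$\min\|W\|\quad\text{s.t.}\quad\langle A_j,W\rangle\ge1\ \ \text{if }d_j\ge b,\qquad\langle A_j,W\rangle=d_j/b\ \ \text{if }d_j<b,$$
*where $j$ runs over the undiscarded pairs. Only neutral pairs can have $d_j<b$. In particular, if no undiscarded pair is neutral, then $W_*=b\,W_{\rm mm}$, where*
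$$W_{\rm mm}=\arg\min\|W\|\quad\text{s.t.}\quad\langle A_j,W\rangle\ge1\ \text{ for all undiscarded }j.\tag{W-SVM}$$

For the model of [VDT24], all conditions on the trajectory can be removed.

**Corollary 3 (One layer).** *Train $u$ and $W$ in the one-layer model with $d\ge nT$. For almost every dataset and almost every initialization, there is a nonempty set $S$ of samples such that:*

1. *the attention of each $i\in S$ converges to a single token $\mathrm{sel}_i$;*
2. *$u_t/\log t$ converges to the solution of (u-SVM) for the vectors $y_ix_{i,\mathrm{sel}_i}$, $i\in S$;*
3. *$W_t/(2\log\log t)$ converges to the minimum-norm matrix with $\langle A_j,W\rangle\ge1$ for all pairs of samples in $S$, and $\langle A_j,W\rangle=0$ for some, possibly empty, set of other pairs.*

Normalized gradient flow has the same paths as (1). Under joint training, the proof of Theorem 2 shows that its time, the arc length, is $\tilde t\sim\|u_{\rm mm}\|\log t$. The heads then grow like $\log\tilde t$ in place of $\log\log t$, so normalization gives an exponential acceleration at every depth.

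### 4.3 Proof Sketch of Theorem 3

The head evolves by $dW/ds=\sum_j\mu_j(t)A_j(t)$, with $\mu_j(t)=p_j\Gamma_j/\lambda_t$. Assumption 1 forces these multipliers to converge, which gives every KKT condition of (Head-SVM) except their signs.

Now vary $W$ so that only the logit gap of a masked pair $j$ changes. The curvature in this direction is at most $(\mu_j+o(1))\lambda_t$. The block $W$ has growth exponent zero, so Theorem 1 gives $\mu_j\ge0$.

## 5 Related Work

**Implicit bias of neural networks.** First-order margin conditions are known for homogeneous networks [LL20, JT20] and near-homogeneous ones [CZW+25]. The latter work leaves softmax attention and normalization layers open. KKT points need not be local optima of the margin problem [VSS22], and Corollary 1 claims only second-order conditions. For linear predictors with convex losses, gradient descent follows the regularization path in direction [JDST20]. Theorem 2(b) is a local, non-convex counterpart.

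**Transformers theory.** The token SVM and local optimality are due to [TLZO23, TLTO23]. In [TLZO23], relaxed margins for non-support samples appear in an analysis of the joint regularization path. Further single-layer results include [VDT24], factorized key-query weights [SCWZ24], and polarization of the softmax [VRF26]. The joint algorithm of [VDT24] normalizes the two blocks separately, so its paths differ from those of (1).

**Techniques.** Saddle avoidance at finite points rests on the center-stable manifold theorem [LSJR16, PP17]. Our replacement draws on several classical ideas:

- Lemma 1 is a Rolle argument in the style of [Kho91].
- Lemma 2 combines a definable choice of extremal points on level sets [Kur98] with De Giorgi's energy-dissipation inequality [AGS08].
- Lemma 5 is modeled on the volume estimates of [BR75].
- Theorem 2(a) adapts the monotone margin of [LL20].

## 6 Conclusion and Future Work

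We showed that gradient flow avoids saddles at infinity for general smooth definable losses. This yields a second-order description of end-to-end training and an SVM for each overparameterized head of a deep transformer.

The results are asymptotic, concern continuous time, and rely on the recent preprint [NO26]. They describe each head through its limiting features and do not predict those features from the data. Extensions to discrete steps, to factorized key-query matrices in Theorem 3, and to heads that violate Assumption 1 are left for future work.

# Appendix

## A Saddles at Infinity

### A.1 Preliminaries

**Lemma 1 (Uniformity in parameters).** *Fix a trajectory. For each definable set $A$ or definable map $g$ below, there is $N$ such that the following hold for all $y\in\mathbb R^k$.*

*(a) The set $\{t\ge0:(t,\theta_t,y)\in A\}$ has at most $N$ components.*

*(b) After removing at most $N$ times, $t\mapsto g(t,\theta_t,y)\in\mathbb R$ is $C^1$ and monotone on each remaining interval. Its derivative is a definable function of $(t,\theta_t,y)$.*

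*(c) The planar set $\{(t,c):(t,\theta_t,y,c)\in A\}$ is a disjoint union of at most $N$ connected pieces. Each is part of a vertical line, the graph of a $C^2$ function of $t$ on an open interval, or an open band between such graphs or $\pm\infty$. The map $g(t,\theta_t,y,c)$ is $C^2$ on each piece.*

*Proof.* For $k=0$, (a) is Fact 1 applied to $F(t,\theta)=t-L(\theta)$.

Next, (a) implies (b) for the same $k$. Decompose the space into cells on which $g$ is $C^1$. On an open interval where $(t,\theta_t,y)$ stays in one cell, the derivative is $dg(1,-\nabla L,0)$, which is definable. Apply (a) to the cells, subdivided by the sign of this derivative.

Also, (b) for $k$ implies (a) for $k+1$. Write $y=(y',c)$ and take a cylindrical decomposition with $c$ last. Membership in $A$ is determined by the cell containing $(t,\theta_t,y')$ and by comparing $c$ with finitely many definable functions of $(t,\theta_t,y')$. Each comparison changes at most twice on an interval of monotonicity. This proves (a) and (b) by induction.

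For (c), take a cylindrical $C^2$ decomposition with $c$ last, apply (a) to the base cells, and note that $\theta_t$ is $C^2$. ∎

### A.2 Key Lemmas

**Lemma 2 (Variation of differences).** *For each trajectory $\theta$ there is $C$ such that, for every other trajectory $\tilde\theta$ and every compact interval $I$, the difference $\delta=\tilde\theta-\theta$ satisfies*
$$\int_I\|\delta'\|\,dt\le C\sup_I\|\delta\|.$$

*Proof.* Let $R=\sup_I\|\delta\|$ and $z=\delta/R$. Then $z$ stays in the closed unit ball $\mathbb B$ and solves $z'=\nabla f_t(z)$, where
$$f_t(z)=-R^{-2}\big[L(\theta_t+Rz)-R\langle\nabla L(\theta_t),z\rangle\big].$$
The functions $f_t$, $\nabla f_t$ and $\partial_tf_t$ are continuous and definable in $(\theta_t,R,z)$. All bounds below are uniform in $R$, by Lemma 1.

**Step 1: a comparison point.** For $c\in f_t(\mathbb B)$ choose, definably in $(\theta_t,R,c)$,
$$\sigma(t,c)\in\arg\min\big\{\partial_tf_t(x)+\tfrac12\|\nabla f_t(x)\|^2:\ x\in\mathbb B,\ f_t(x)=c\big\}.$$
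Let $\mathbf n(t,c)$ be the unit vector along $\nabla f_t(\sigma)$, or $0$ if this gradient vanishes. Split the domain of $(\sigma,\mathbf n)$ into pieces as in Lemma 1(c).

Put $c(t)=f_t(z(t))$. At almost every time, the curve $(t,c(t))$ lies in a band or is tangent to the graph that contains it. Let $\dot\sigma$ be the derivative of $\sigma$ along that piece in the direction $(1,c')$. Differentiating $f_t(\sigma)=c$ and $f_t(z)=c$ gives
$$\partial_tf_t(\sigma)+\langle\nabla f_t(\sigma),\dot\sigma\rangle=c'=\partial_tf_t(z)+\|z'\|^2 .$$
By the minimality of $\sigma$,
$$\langle\nabla f_t(\sigma),\dot\sigma\rangle\ge\tfrac12\|z'\|^2+\tfrac12\|\nabla f_t(\sigma)\|^2\ge\|z'\|\,\|\nabla f_t(\sigma)\|.$$
If $\nabla f_t(\sigma)=0$, the first inequality gives $z'=0$. So in all cases,
$$\|z'\|\le\langle\mathbf n,\dot\sigma\rangle\quad\text{a.e.}\tag{3}$$

**Step 2: graphs.** The times spent on a graph contribute at most the length of $\sigma$ along that graph. The coordinates of $\sigma$ lie in $[-1,1]$, so this length is bounded by Lemma 1(b).

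**Step 3: bands.** Consider a band $r_-(t)<c<r_+(t)$ over an interval $J$. Its boundaries are finite, since $f_t(\mathbb B)$ is bounded. Use the coordinate $v=(c-r_-)/(r_+-r_-)\in(0,1)$, and consider the form $\eta=\langle\mathbf n,d\sigma\rangle$.

The length of $\sigma$ along any horizontal or vertical segment is at most a constant $C_1$. This follows from Lemma 1(b) and uniform finiteness, respectively.

By Lemma 1(c), the fibers of the map $(\mathbf n_i,\sigma_i):J\times(0,1)\to[-1,1]^2$ have at most $N$ isolated points. Regular preimages are isolated, so the area formula gives
$$\iint|d\eta|\le\sum_i\iint|d\mathbf n_i\wedge d\sigma_i|\le4DN.$$

Clip $v(t)$ to $[\epsilon,1-\epsilon]$ on a compact subinterval of $J\cap I$. Apply Green's formula to the region between the clipped curve and the line $v=\epsilon$. It shows that the integral of $\eta$ along the clipped curve is at most $3C_1+4DN$. The parts of the curve on the two horizontal lines contribute at least $-2C_1$. By (3),
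$$\int_{\{\epsilon<v<1-\epsilon\}}\|z'\|\,dt\le5C_1+4DN.$$
Let $\epsilon\to0$, exhaust $J\cap I$, and sum over the pieces. ∎

**Lemma 3 (Mean value theorem).** *Let $V=-\nabla L$ and $\epsilon>0$. There are a finite definable partition $\mathcal P$ of $\mathbb R^D$ and definable functions $K_1,\dots,K_N:\mathbb R^D\to(0,\infty)$ with the following property. Let $\theta,\tilde\theta$ lie in one part, and let $K>0$ lie in none of the closed intervals with endpoints $K_i(\theta),K_i(\tilde\theta)$. Put $\delta=\tilde\theta-\theta$ and $\delta V=V(\tilde\theta)-V(\theta)$. Then some $\xi$ satisfies*
$$\max\Big\{\|\xi-\delta\|,\ \frac{\|\delta V+\nabla^2L(\theta)\xi\|}K\Big\}\le\epsilon\Big(\|\delta\|+\frac{\|\delta V\|}K\Big).\tag{4}$$

*Proof.* The graphs $G_K=\{(\theta,V(\theta)/K)\}\subset\mathbb R^{2D}$ form a definable family of $C^1$ manifolds. Let $M=M(2D)$ be as in Fact 2. Partition the family so that, within a piece, the projections onto tangent spaces differ by at most $\epsilon/M$. Then refine by Fact 2.

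Take two points in one piece of $G_K$, and integrate along the arc that joins them. The secant $(\delta,\delta V/K)$ is then within $\epsilon$ times its norm of the tangent space $\{(\xi,-\nabla^2L(\theta)\xi/K)\}$. This gives (4).

For fixed $\theta$, the label of the piece containing $(\theta,V(\theta)/K)$ is a step function of $K$ with boundedly many breakpoints. List these as $K_1(\theta)\le\dots\le K_N(\theta)$, padding the list definably. Let $\mathcal P$ record the labels on the successive open intervals. Under the hypotheses, $K$ falls in intervals with the same index for $\theta$ and $\tilde\theta$, so the two points have the same label. ∎

A *spectral datum* consists of an orthonormal basis $e_1,\dots,e_D$ and numbers $\kappa_j\in[-\infty,\infty)$. A symmetric matrix is *$\epsilon$-close* to the datum if it has an orthonormal eigenbasis $\tilde e_j$, with eigenvalues $\tilde\kappa_j$, such that

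- $\|\tilde e_j-e_j\|\le\epsilon$;
- $|\tilde\kappa_j-\kappa_j|\le\epsilon$ if $\kappa_j$ is finite, and $\tilde\kappa_j\le-1/\epsilon$ otherwise.

Put $E_\ell=\sum_je^{\ell\kappa_j}e_je_j^\top$.

**Lemma 4 (Linearization).** *Given a spectral datum and $\ell,C>0$, the following holds for all small $\epsilon$. Let $\delta:[0,\ell]\to\mathbb R^D\setminus\{0\}$ be absolutely continuous, with $\int_I\|\dot\delta\|\le C\sup_I\|\delta\|$ on every subinterval $I$. Suppose that at almost every time there are a vector $\xi$ and a matrix $J$, $\epsilon$-close to the datum, with*
$$\|\xi-\delta\|\le\epsilon\|\delta\|,\qquad\|\dot\delta-J\xi\|\le\epsilon(\|\delta\|+\|\dot\delta\|).\tag{5}$$
*Then $\|\delta(\ell)-E_\ell\delta(0)\|\le\frac12\|\delta(0)\|$.*

*Proof.* Normalize $\|\delta(0)\|=1$. Implied constants depend only on the datum, $\ell$ and $C$. The eigenvalues of $J$ are bounded above, so
$$\langle\dot\delta,\delta\rangle=\langle\dot\delta,\delta-\xi\rangle+\langle\dot\delta-J\xi,\xi\rangle+\langle J\xi,\xi\rangle\le3\epsilon\|\dot\delta\|\|\delta\|+O(\|\delta\|^2).$$
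Hence $S(\tau)=\sup_{[0,\tau]}\|\delta\|$ satisfies $S\le1+3\epsilon CS+O(\int_0^\tau S)$. For $\epsilon\le1/(6C)$, Grönwall's inequality gives $S(\ell)=O(1)$. Therefore $\int_0^\ell\|\dot\delta\|=O(1)$.

Let $x_j=\langle\delta,e_j\rangle$. By (5),
$$\dot x_j=\tilde\kappa_j\big(x_j+O(\epsilon)\big)+O\big(\epsilon(1+\|\dot\delta\|)\big).$$
The last term has $L^1$ norm $O(\epsilon)$. If $\kappa_j$ is finite, it follows that $x_j(\ell)=e^{\ell\kappa_j}x_j(0)+O(\epsilon)$.

If $\kappa_j=-\infty$, the first term decreases $|x_j|$ at rate at least $|x_j|/(2\epsilon)$ whenever $|x_j|$ exceeds a constant times $\epsilon$. So $|x_j(\ell)|\le e^{-\ell/(2\epsilon)}+O(\epsilon)$. Taking $\epsilon$ small finishes the proof. ∎

**Lemma 5 (Null sets).** *Fix a spectral datum, a unit vector $\zeta$, and $\beta>0$ different from every $\kappa_j$. Suppose $\kappa_{j_0}>\beta$ and $\langle\zeta,e_{j_0}\rangle\ne0$ for some $j_0$. The following holds for all large $\ell$. Let $\mathcal X$ be a set of sequences in $\mathbb R^D$ with $\|x_0\|\le R_0$ and $|\langle\zeta,x_n\rangle|\le R_0e^{\beta\ell n}$. Suppose that, for every $m$, $\mathcal X$ splits into at most $2^m$ classes within which all differences satisfy*
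$$\|\delta_{n+1}-E_\ell\delta_n\|\le\tfrac12\|\delta_n\|\qquad(n<m).$$
*Then $\{x_0:x\in\mathcal X\}$ is Lebesgue-null.*

*Proof.* Divide $x_n$ by $R_0e^{\beta\ell n}$. Now $\|x_0\|\le1$ and $|\langle\zeta,x_n\rangle|\le1$. The inequality for differences holds with the matrix $E=e^{-\beta\ell}E_\ell$, whose eigenvalues are $a_j=e^{(\kappa_j-\beta)\ell}$.

Let $U$ be the span of the $e_j$ with $\kappa_j>\beta$, let $P$ be the projection onto $U$, and let $\Lambda=\det(E|_U)$. Take $\ell$ so large that $a_j\ge3$ on $U$.

*Covering.* Suppose a subset of a class has diameter at most $2$ at time $n$. At time $n+1$, its $j$-th coordinate ranges over an interval of length at most $3\max(a_j,1)$. Cut the coordinates $j\ne j_0$ into intervals of length $D^{-1/2}$. In each resulting box, the bound on $\langle\zeta,x_{n+1}\rangle$ confines coordinate $j_0$ to an interval of length $3/|\langle\zeta,e_{j_0}\rangle|$. Cut this interval too.

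We obtain at most $C_2\Lambda/a_{j_0}$ sets of diameter at most $1$ at time $n+1$, with $C_2$ independent of $\ell$. So each class splits into at most $(C_2\Lambda/a_{j_0})^m$ subclasses of diameter at most $2$ at all times $n\le m$.

*Volume of a subclass.* Replace the subclass by its closure in $(\mathbb R^D)^{m+1}$. This preserves the inequalities and makes it compact. Restrict to the sequences with $x_0$ in a fixed translate of $U$.

Their differences satisfy $\|(I-P)\delta_n\|\le\|P\delta_n\|$ for all $n\le m$. Indeed, if this holds at time $n$, the error term is at most $\|P\delta_n\|$, and so
$$\|P\delta_{n+1}\|\ge2\|P\delta_n\|\ge\|(I-P)\delta_{n+1}\|.$$
The same bound gives $\|(E|_U)^{-1}P\delta_{n+1}-P\delta_n\|\le\frac13\|P\delta_n\|$. Hence the map $(E|_U)^{-1}Px_{n+1}\mapsto Px_n$ is well defined and $2$-Lipschitz, and
$$\mathrm{vol}_U\{Px_n\}\le2^D\Lambda^{-1}\,\mathrm{vol}_U\{Px_{n+1}\}.$$
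At time $m$ this volume is at most $4^D$. By Fubini's theorem, the initial points of the subclass have volume at most $8^D(2^D/\Lambda)^m$.

Summing over classes and subclasses, the initial points of $\mathcal X$ have outer measure at most $8^D(2^{D+1}C_2/a_{j_0})^m$. For large $\ell$, this tends to zero as $m\to\infty$. ∎

### A.3 Proof of Theorem 1

**Step 1: bad trajectories.** Consider a moderate trajectory. Let $\kappa_1(t)\ge\dots\ge\kappa_D(t)$ be the eigenvalues of $-\nabla^2L(\theta_t)/\lambda_t$, with orthonormal eigenvectors $e_j(t)$ chosen definably. There are two cases.

- *Case I:* $\kappa_1(t)\to+\infty$. Put $k(t)=\kappa_1(t)$.
- *Case II:* otherwise. Put $k(t)=1$.

The limits $\kappa_j=\lim\kappa_j(t)/k(t)$ and $e_j=\lim e_j(t)$ form a spectral datum. Call the trajectory *bad* if it is in Case I, or if some $e_j$ with $\kappa_j>\alpha_B$ is not orthogonal to $B$.

Suppose the trajectory is not bad. Then, uniformly over unit vectors $\Delta\in B$,
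$$-\nabla^2L(\theta_t)[\Delta,\Delta]/\lambda_t=\sum_j\kappa_j(t)\langle\Delta,e_j(t)\rangle^2\le\alpha_B+o(1).$$
This is because $\alpha_B\geq0$, and the terms with $\kappa_j>\alpha_B$ have bounded eigenvalues and vanishing inner products. It remains to show that the bad initializations form a null set.

Fix orthonormal bases of $\mathbb R^D$ and of $B$. For a bad trajectory we can choose a basis vector $\zeta$, an index $j_0$ and a rational $\beta$ as in Lemma 5. In Case I, take $j_0=1$ and $\beta<1$. In Case II, take $\zeta\in B$ and $\beta>\alpha_B$.

**Step 2: a countable decomposition.** Each choice in this step has countably many possibilities. It therefore suffices to treat the set $\mathcal E$ of bad trajectories that share all of them.

First fix the case, $\zeta$, $j_0$, $\beta$, the integer $C_0$ of Definition 1, and an integer $C$ valid in Lemma 2.

Each spectral datum compatible with $(\zeta,j_0,\beta)$ determines $\ell$ by Lemma 5, and then $\epsilon\le\frac12$ by Lemma 4. The space of spectral data is second countable, so countably many of the corresponding open $\epsilon/2$-neighborhoods cover all compatible data. Fix one of them, with its center, $\ell$ and $\epsilon$. Then $-\nabla^2L/(\lambda_tk)$ is eventually $\epsilon/2$-close to the center.

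Take $\mathcal P$ and $K_1,\dots,K_N$ from Lemma 3 with accuracy $\epsilon/3$. Fix the part of $\mathcal P$ in which the trajectory eventually stays. Choose $\nu>0$ so small that $4N\nu<\log2$, and that multiplication by a factor in $[e^{-2\nu},e^{2\nu}]$ turns $\epsilon/2$-close matrices into $\epsilon$-close ones. Put $\ell'=2(N+1)\ell$.

Let $y_0=\log k$. For $1\le i\le N$, let $y_i$ be the logarithm of $K_i(\theta_t)/\lambda_t$ after clipping to $[\frac12,9\rho^{C_0}]$. These germs are $O(s)$, so by (2) each $dy_i/ds$ has a finite limit. Fix rationals $c_i$ such that the functions $Y_i=y_i-c_is$ eventually satisfy $|dY_i/ds|\le\nu/\ell'$. In Case II take $c_0=0$.

Finally, fix a positive integer $s_0$ beyond which all these eventual statements hold, and fix the integers $\lfloor Y_i(s_0)/\nu\rfloor$. For $s\ge s_0$ we also require $k\ge2\max(1,C_0/\beta)$ in Case I, and $|\langle\zeta,\theta\rangle|\le e^{\beta s}$ in Case II.

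**Step 3: codes and clocks.** The *code* of a trajectory in $\mathcal E$ is the list of integers $\lfloor Y_i(s_0+a\ell')/\nu\rfloor$, for $0\le i\le N$ and $a=0,1,\dots$. From one $a$ to the next, each entry changes by at most $1$. So the number of codes up to time $s_0+\ell m$ is at most
$$3^{(N+1)\ell m/\ell'}=3^{m/2}\le2^m.$$

The most recent entry of the code determines $Y_i(s)$ to within $2\nu$. In particular, it determines an estimate $\hat k\ge1$ of $k$, correct to a factor $e^{2\nu}\le2$, with $\hat k=1$ in Case II. Define the clock
$$\tau(s)=\int_{s_0}^s\hat k\,ds,$$
and let $x_n$ be the position of the trajectory when $\tau=\ell n$. This happens by time $s_0+\ell n$.

In Case II, $\tau=s-s_0$. In Case I, $\beta\tau\ge C_0(s-s_0)$. So in both cases $\|x_0\|\le R_0$ and $|\langle\zeta,x_n\rangle|\le R_0e^{\beta\ell n}$, with $R_0=e^{(C_0+\beta)s_0}$.

**Step 4: trajectories with the same code.** Take distinct $\theta,\tilde\theta\in\mathcal E$ whose codes agree up to $s_0+\ell m$. Up to that time they have the same clock, and $|y_i-\tilde y_i|\le4\nu$. Their difference $\delta$ never vanishes, and $\delta'=\delta V$.

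Put $\bar K=\lambda_t\rho^{C_0}$. Since $4N\nu<\log2$, every interval $[K_0,2K_0]\subseteq[\lambda_t,8\bar K]$ contains a value $K$ to which Lemma 3 applies.

First take $K_0=\bar K\ge\|\nabla^2L(\theta_t)\|$. By (4), with accuracy $\epsilon/3\le\frac16$,
$$\frac{\|\delta V\|}K\le\|\delta\|+\frac13\Big(\|\delta\|+\frac{\|\delta V\|}K\Big).$$
Hence $\|\delta V\|\le4\bar K\|\delta\|$.

Since also $\lambda_t\le\lambda_t\hat k\le2\bar K$, we may now take $K_0=\max(\lambda_t\hat k,\|\delta V\|/\|\delta\|)$. Then (4) gives a vector $\xi$ with
$$\|\xi-\delta\|\le\epsilon\|\delta\|,\qquad\|\delta V+\nabla^2L(\theta_t)\xi\|\le\epsilon\big(\lambda_t\hat k\|\delta\|+\|\delta V\|\big).$$
Divide the second inequality by $d\tau/dt=\lambda_t\hat k$. This yields (5) in the time $\tau$, with $J=-\nabla^2L(\theta_t)/(\lambda_t\hat k)$, which is $\epsilon$-close to the fixed datum.

The bound of Lemma 2 is invariant under time changes. So Lemma 4 gives $\|\delta_{n+1}-E_\ell\delta_n\|\le\frac12\|\delta_n\|$ for all $n<m$.

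By Lemma 5, the positions of the trajectories in $\mathcal E$ at time $s_0$ form a null set. The flow up to a fixed time is a $C^1$ diffeomorphism onto its image, so their initializations also form a null set. ∎

### A.4 Proof of Corollary 1

By [LL20], once $L<1$ we have $L\asymp t^{-1}(\log t)^{2/M-2}$ and $\|\theta_t\|\asymp(\log t)^{1/M}$. The trajectory is therefore moderate for $\rho=\log t$, with $\alpha_{\mathbb R^D}=1/M$.

Put $R=(\min_if_i(\theta_t))^{1/M}$ and $\hat\theta=\theta_t/R$. Then $R^M\sim\log t$ and $\hat\theta\to\theta_*$. By (2), $\theta'/R'\to\theta_*$ and $R'/R\sim\lambda_t/M$. With $\mu_i(t)=e^{-f_i(\theta_t)}R^{M-1}/R'>0$, homogeneity gives
$$\frac{\theta'}{R'}=\sum_i\mu_i(t)\nabla f_i(\hat\theta),$$
$$\frac R{R'}\nabla^2L[\Delta,\Delta]=\sum_i\mu_i(t)\Big(R^M\langle\nabla f_i(\hat\theta),\Delta\rangle^2-\nabla^2f_i(\hat\theta)[\Delta,\Delta]\Big).$$
For inactive $i$, $\mu_i(t)$ decays like a power of $t$, so its terms vanish in both sums. The other $\mu_i(t)$ converge, by linear independence.

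Let $\Delta$ be orthogonal to the active gradients at $\theta_*$. Choose $\Delta_t\to\Delta$ orthogonal to the same gradients at $\hat\theta$. Theorem 1, applied to $\Delta_t$, gives $\sum_i\mu_i\nabla^2f_i(\theta_*)[\Delta,\Delta]\le\|\Delta\|^2$. ∎

## B Transformers

### B.1 Proof of Theorem 2

Put $F=-\log L$, $R=\|u\|$ and $q_i=e^{-f_i}/L$, and work after $F$ has become positive. We have $u'=L\sum_iq_iv_i$ and $f_i=F-\log q_i$. Therefore
$$LF\le RR'\le L(F+\log n).\tag{6}$$
Since $F'=\|\theta'\|^2/L$,
$$\Big(\log\frac FR\Big)'\ge\Big(\frac{\|\theta'\|^2}{R'^2}-1\Big)\frac{R'}R\ge0.\tag{7}$$
The features are bounded and $F\le\min_if_i$, so $F/R$ increases to a finite limit $\bar\gamma>0$.

We have $R\to\infty$. Otherwise $F$ would be bounded, $L$ would be bounded below, and (6) would bound $R'$ below by a positive constant.

Thus $\int R'/R=\infty$, while the left side of (7) is integrable. The germ $\|\theta'\|/R'$ must therefore tend to $1$. In particular $\psi'=o(R')$ and $\psi=o(R)$.

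By (6), $R'\sim\bar\gamma L$. Hence $(1/L)'=\|\theta'\|^2/L^2\to\bar\gamma^2$, which gives
$$L\sim\frac1{\bar\gamma^2t},\qquad R\sim\frac{\log t}{\bar\gamma},\qquad R'\sim\lambda_tR.$$

The bounded germs $u/R$, $q_i$ and $v_i$ have limits $\bar u$, $q_i^*$ and $v_i^*$. By (2), $u'/R'\to\bar u$, and so
$$\sum_iq_i^*v_i^*=\bar\gamma\bar u.\tag{8}$$
Also $\min_i\langle\bar u,v_i^*\rangle=\bar\gamma$, because $|F-\min_if_i|\le\log n$. By (8), no unit vector has a larger margin. So $u_{\rm mm}=\bar u/\bar\gamma$, which proves (a).

The first relation in (b) follows from $\theta'/R'\to(\bar u,0)$ and $R'\sim\lambda_tR$. Next,
$$\|\nabla^2L\|\le L\cdot\mathrm{poly}(\|\theta\|)\le(\log t)^{O(1)}/t.$$
So the trajectory is moderate for $\rho=\log t$, with $\alpha_{\mathbb R^D}=1$. Theorem 1 gives the second relation.

Finally, choose $\tilde\lambda_t\sim\lambda_t$ with $\nabla^2L(\theta_t)+\tilde\lambda_tI\succ0$, and put $c_t=\theta_t+\nabla L(\theta_t)/\tilde\lambda_t$. ∎

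### B.2 Proof of Theorem 3

In both regimes the trajectory is moderate, and $|\Gamma_j|/\lambda_t\le e^{O(s)}$.

With the other weights fixed, $L$ depends on $W$ only through the logit gaps $g_j=\langle A_j(t),W\rangle$. For large $t$ we have $g_j\ge0$ and $e^{-g_j}/T\le p_j\le e^{-g_j}$. Differentiating the softmax gives
$$\frac{\partial p_r}{\partial g_j}=-p_j\xi_j,\qquad\frac{\partial^2p_r}{\partial g_j^2}=p_j(1-2p_j)\xi_j .$$
Since $\langle\nabla\mathcal L_t,\xi_j\rangle=\Gamma_j$, the multipliers $\mu_j(t)=p_j\Gamma_j/\lambda_t$ satisfy
$$\frac{dW}{ds}=\sum_j\mu_j(t)A_j(t),\tag{9}$$
$$\frac1{\lambda_t}\frac{\partial^2L}{\partial g_j^2}=(1-2p_j)\mu_j(t)+\frac{p_j^2\,\nabla^2\mathcal L_t[\xi_j,\xi_j]}{\lambda_t}.\tag{10}$$

**Step 1: $W=O(s)$.** Suppose instead that $\|W\|/s\to\infty$, and let $\bar W=\lim W/\|W\|$. By (2), $d\|W\|/ds\to\infty$ and $W'/\|W\|'\to\bar W$. Divide (9) by $d\|W\|/ds$. By Assumption 1 the coefficients converge, so $\bar W=\sum_j\bar\mu_jA_j$.

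We have $\langle A_j,\bar W\rangle\ge0$ for all $j$. If $\langle A_j,\bar W\rangle>0$, then $p_j\le e^{-c\|W\|}$ for some $c>0$. In that case $\mu_j(t)\to0$ and $\bar\mu_j=0$. Hence $1=\sum_j\bar\mu_j\langle A_j,\bar W\rangle=0$, a contradiction.

**Step 2: first-order conditions.** By Step 1 and (2), $W/s$ and $dW/ds$ have the same finite limit $W_*$. By (9) and Assumption 1, each $\mu_j(t)$ has a finite limit $\mu_j$, and
$$W_*=\sum_j\mu_jA_j,\qquad\langle A_j,W_*\rangle=d_j .$$
Discarded pairs have $\mu_j=0$. For the others, $|\mu_j(t)|=e^{(m_j-d_j+o(1))s}$. So $d_j\ge m_j$, with equality if $\mu_j\ne0$.

**Step 3: signs.** The block $W$ has growth exponent $0$. By Assumption 1, there are bounded matrices $\Delta_t^j$ with $\langle A_k(t),\Delta_t^j\rangle=\mathbf 1\{k=j\}$ for all $k$. Outside a null set of initializations, Theorem 1 gives
$$\frac{\partial^2L}{\partial g_j^2}=\nabla^2L(\theta_t)[\Delta_t^j,\Delta_t^j]\ge-o(\lambda_t).$$
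For a masked pair, (10) then yields $\mu_j\ge-\chi_j\ge0$. If $\mu_j\ne0$, it follows that $\Gamma_j>0$ eventually.

These are the KKT conditions of the convex problem (Head-SVM), with objective $\frac12\|W\|^2$. There are finitely many heads, so one null set serves for all of them. ∎

### B.3 Proofs of Corollaries 2 and 3

**Corollary 2.** By Step 1 above, $\|\psi\|=O(s)$. Also $L\|u\|/\lambda_t\asymp\rho^b$ and $\|u\|\asymp\rho^{b-1}$. The polynomial bounds on the derivatives of $h$ give
$$|\Gamma_j|/\lambda_t\le\rho^{b+o(1)},\qquad\|\nabla^2\mathcal L_t\|/\lambda_t\le\rho^{2b-1+o(1)}.$$
Thus $m_j\le b$. If $d_j\ge b$, then $p_j\to0$ and $\chi_j=0$. So $\mu_j\ge0$, and $\mu_j>0$ forces $d_j=m_j=b$. These are the KKT conditions of the stated problem. A pair that is not neutral has $m_j=b$, and hence $d_j\ge b$. ∎

**Corollary 3.** For almost every dataset, the $nT$ tokens are linearly independent. Assumption 1 then holds, and $L\to0$ as in Example 1. Let $S=\{i:q_i^*>0\}$, with $q^*$ as in (8).

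*The attention of samples in $S$ becomes one-hot.* Suppose $p_j\not\to0$ for a pair $j$ of a sample $i\in S$, and write $\partial_j=\partial/\partial g_j$. The multiplier $\mu_j(t)=e^{-f_i}\partial_jf_i/\lambda_t$ is bounded, while $e^{-f_i}/\lambda_t\to\infty$. So $\partial_jf_i\to0$, and $\partial_j^2f_i=-(1-2p_j)\partial_jf_i\to0$.

The limit of $\partial_jv_i$ is a nonzero combination of the tokens of sample $i$ whose coefficients sum to zero. It is therefore linearly independent of $v_1^*,\dots,v_n^*$. So there are bounded vectors $\Delta^u_t$ with
$$\langle\Delta^u_t,v_k\rangle=-\mathbf 1\{k=i\}\,\partial_jf_i\ \ \forall k,\qquad\langle\Delta^u_t,\partial_jv_i\rangle=1 .$$
In the direction $(\Delta_t^u,\Delta_t^j)$, every $f_k$ has first derivative zero. The second derivative is $2+o(1)$ for $k=i$, and zero otherwise. The curvature of $L$ is thus $-(2+o(1))e^{-f_i}\asymp-1/t$, which contradicts Theorem 2(b). This proves part 1. Part 2 then follows from (8).

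*The limit of $W$.* By (8), $u_{\rm mm}$ is the minimum-norm solution of the equations $y_i\langle u,x_{i,\mathrm{sel}_i}\rangle=1$, $i\in S$. For a given $S$ and selection, this nonzero vector does not depend on any other token. There are finitely many such choices. So for almost every dataset, every other token satisfies $y_k\langle u_{\rm mm},x_{k,\tau}\rangle\ne1$.

Consequently $|\Gamma_j|\asymp e^{-f_k}\|u\|$ for every pair $j$ of a sample $k$ with $\langle u_{\rm mm},v_k^*\rangle=1$. There are three kinds of samples.

- If $k\in S$, its pairs are not neutral. They have $d_j\ge2$ and $\mu_j\ge0$, and $\mu_j>0$ only if $d_j=2$.
- If $k\notin S$ and $\langle u_{\rm mm},v_k^*\rangle=1$, its limiting attention cannot be one-hot. So one of its pairs has $d_j=0$, and hence $m_j\le0$. All its pairs have the same $m_j$, so $\mu_j\ne0$ forces $d_j=0$.
- If $\langle u_{\rm mm},v_k^*\rangle>1$, its pairs have $\mu_j=0$.

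Together with $W_*=\sum_j\mu_jA_j$, these are the KKT conditions for part 3. ∎
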